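# Trial-Averaged Measures of Metacognition: For Label-Symmetric Classifiers, Only the Bhattacharyya Coefficient Respects Group Accuracy

Claude

*Autonomous unpublished manuscript*

**Keywords:** metacognition, metainformation, Bhattacharyya coefficient, confidence weighted majority voting, group decisions

## ABSTRACT

Among equally accurate classifiers, the extremes of relative metainformation (RMI) produce the best and the worst groups. We ask which measures of Type 2 performance agree with group accuracy between these extremes. We call a measure consistent if it never prefers a classifier whose groups are less accurate at every group size of interest. We consider calibrated, label-symmetric classifiers with equally probable labels, combined optimally with conditionally independent copies of themselves.

For two labels and any fixed accuracy strictly between chance and perfection, we determine all consistent measures that are continuous functions of finitely many trial averages (of bounded, right-continuous scores that are continuous at certainty). If finitely many group sizes are of interest, only constant measures are consistent. If infinitely many are, exactly the nonincreasing functions of the Bhattacharyya coefficient are consistent. For measures given by a single bounded average, we prove the corresponding result for any number of labels.

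In particular, RMI is inconsistent at every such accuracy. At accuracies near 1, a classifier with RMI near 0 can beat one with RMI near 1 at every group size from two on. Exactly one bounded trial average is consistent for infinitely many group sizes and shares the endpoints of RMI. We call it the relative Bhattacharyya index.

## INTRODUCTION

Two raters can be right equally often and still differ in how well their confidence separates right from wrong answers. The first ability is called Type 1 performance and the second Type 2 performance (Fleming & Lau, 2014). Type 2 performance matters in groups, because a group can give more weight to members who know when they are right (Bahrami et al., 2010).

Many measures of Type 2 performance are in use. Some derive from signal detection theory (Maniscalco & Lau, 2012) and others from information theory (Dayan, 2023). Meyen et al. (2025) recently introduced the relative metainformation, RMI, and tied it to group decisions. Their Theorem 8 shows, for independent and label-symmetric members with fixed accuracies, that members with RMI = 1 form the most accurate groups and members with RMI = 0 the least accurate.

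This tie suggests using groups as a test for measures. Suppose that two classifiers are equally accurate alone, but that the first forms better pairs, better triples, and better groups of every larger size. A measure that prefers the second has then misjudged the value of their confidence ratings. Which measures never make this mistake? The extreme cases cannot decide the question, because the average of any strictly convex function of confidence has the same two extremes as RMI.

Earlier work identifies one measure that passes the test. For label-symmetric classifiers, the group error decays exponentially at a rate set by the Bhattacharyya coefficient (Chernoff, 1952; Kailath, 1967). Later work refined such large-sample rankings (Moscarini & Smith, 2002) and extended them to all decision problems at once (Mu et al., 2021). It is also known that rankings can change with the number of observations (Cover, 1974). None of this excludes other measures. A measure might disagree with very large groups only when it agrees with some smaller group, and it would then pass.

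We show that, within a broad class, no other measure passes. To our knowledge, this is the first such characterization. For two labels, the class contains the information-theoretic measures, the Brier score, measures computed from fixed confidence bins, and combinations of these. The proof changes any finite list of averages in a prescribed direction while controlling all group sizes simultaneously. One ingredient is a background of widely spread evidence. We take this idea from Pomatto et al. (2020), who used additive background noise to turn a comparison of means into stochastic dominance.

We first fix the setting and give an example in which RMI reverses the ranking of groups. We then characterize the consistent measures, first for two labels and then for more, and derive a normalized measure. The longer proofs are in the supplement.

## SETTING AND NOTATION

A classifier responds to a true label $Y$ with a prediction $\hat Y$ and a confidence rating $C$. We use the setting in which Meyen et al. (2025) relate RMI to group accuracy.

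**Assumption 1 (Equally Probable Binary Labels).** $P(Y=+1)=P(Y=-1)=1/2$.

**Assumption 2 (Calibrated Bayes Predictions).** $C=P(Y=\hat Y\mid \hat Y,C)\ge 1/2$.

**Assumption 3 (Label Symmetry).** $C$ is independent of $Y$, and predictions with $C=1/2$ are made by a fair coin.

**Assumption 4 (Optimal Groups of Independent Members).** Responses of group members are independent given $Y$. The group predicts a label with maximal posterior probability.

Under these assumptions, $\hat Y$ is a fair sign independent of $C$. We can therefore identify a classifier with the distribution $\mu$ of $C$, and every distribution on $[1/2,1]$ occurs. The accuracy is $a=\int c\,d\mu(c)$. A convex combination of distributions describes a classifier that selects one component at random on each trial.

Three classifiers recur. *Binary noise* always has confidence $a$. *Uniform noise* has only the confidences $1/2$ and $1$. *Normal noise* with sensitivity $d$, written $N_d$, observes a unit-variance normal variable with mean $dY/2$. With the binary entropy $H_2$ in bits,

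$$\mathrm{RMI}(\mu)=\frac{H_2(a)-\int H_2\,d\mu}{H_2(a)-2(1-a)}.$$

This equals 0 for binary noise and 1 for uniform noise.

### Group Error

Let $\mathrm{err}_K(\mu)$ be the error probability of a group of $K$ copies of $\mu$. Define

$$z(c)=2\sqrt{c(1-c)},\qquad \ell(c)=\ln\frac{c}{1-c},\qquad \varphi_\mu(t)=\int z(c)\cos\big(t\,\ell(c)\big)\,d\mu(c),$$

where the integrand is 0 at $c=1$. The *Bhattacharyya coefficient* is $Z(\mu)=\int z\,d\mu=\varphi_\mu(0)$. Smaller values indicate better separated labels. We use the same notation for finite signed measures.

Throughout, $T$ is a Cauchy variable with density $\tau(t)=2/(\pi(1+4t^2))$, so that $E\cos(xT)=e^{-|x|/2}$.

**Proposition 1.** *(Group error)* Under Assumptions 1–4,

$$\mathrm{err}_K(\mu)=\tfrac12E\big[\varphi_\mu(T)^K\big]\qquad\text{and}\qquad \lim_{K\to\infty}\mathrm{err}_K(\mu)^{1/K}=Z(\mu).$$

Both statements are known. The first rests on the Fourier representation of the minimum of two numbers (e.g., Vedaldi & Zisserman, 2012), and the second is a case of Chernoff's theorem. Supplement A contains a short proof.

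### Averaging Measures and Consistency

Fix an accuracy $a\in(1/2,1)$. An *averaging measure* has the form

$$M(\mu)=F\Big(\int g_1\,d\mu,\ \dots,\ \int g_n\,d\mu\Big).$$

The scores $g_i$ are bounded, right-continuous on $[1/2,1)$, and continuous at 1. The function $F$ is any real function on the convex set $X\subset\mathbb R^n$ of vectors of averages attained at accuracy $a$. Both $F$ and the scores may depend on $a$, which allows any normalization by Type 1 performance. We call a classifier *interior* if its vector of averages lies in the relative interior of $X$. For RMI, with the single score $H_2$, this means $0<\mathrm{RMI}<1$.

Let $\mathcal K\subseteq\{2,3,\dots\}$ be a nonempty set of group sizes. A measure $M$ is *$\mathcal K$-consistent at accuracy $a$* if, for all classifiers $\mu,\mu'$ with that accuracy,

$$\mathrm{err}_K(\mu)<\mathrm{err}_K(\mu')\ \text{ for all }K\in\mathcal K\quad\Longrightarrow\quad M(\mu)\ge M(\mu').$$

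This is a weak requirement. It places no restriction on pairs of classifiers about which the group sizes disagree, and it always permits ties.

## AN EXAMPLE OF REVERSED RANKINGS

Table 1 shows two classifiers with accuracy 99%. Classifier A recognizes a few pure guesses but is never certain. Classifier B never guesses and is often certain. RMI prefers A, although B forms better groups.

**Table 1.** Two Classifiers With Equal Accuracy

| | Confidence ratings | RMI | $Z$ | $\mathrm{err}_1$ | $\mathrm{err}_2$ | $\mathrm{err}_3$ |
|---|---|---|---|---|---|---|
| A | 50% with probability 1/99, otherwise 99.5% | 0.42 | 0.150 | 1% | 0.505% | 0.0223% |
| B | 96% with probability 1/4, otherwise 100% | 0.33 | 0.098 | 1% | 0.250% | 0.0073% |

*Note.* B has the lower error for every $K\ge2$. This follows from Equation (1) below with $\kappa=1/2$ and $w=1/4$.

The disagreement can extend over almost the entire RMI scale.

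**Theorem 2.** *(Complete reversal of RMI)* Under Assumptions 1–4, let $\varepsilon\in(0,1)$. For every accuracy $a<1$ sufficiently close to 1, there are classifiers A and B with that accuracy and two confidence levels each such that

$$\mathrm{RMI}(A)>1-\varepsilon,\qquad \mathrm{RMI}(B)<\varepsilon,\qquad \mathrm{err}_K(B)<\varepsilon^{\lfloor K/2\rfloor}\,\mathrm{err}_K(A)\quad\text{for all }K\ge2.$$

*Proof.* Let $\kappa,w\in(0,1)$ and $q=1-a<w/2$. Classifier A has confidence $1/2$ with probability $(1-\kappa)q/(1/2-\kappa q)$, and confidence $1-\kappa q$ otherwise. Classifier B has confidence $1-q/w$ with probability $w$, and confidence 1 otherwise. Both have error $q$.

Let $b_K(p)$ be the group error of $K$ binary noise classifiers with individual error $p$, and put $m=\lceil K/2\rceil$. Then $b_K(p)$ is the majority error for $2m-1$ voters, which is a constant multiple of $\int_0^p(x(1-x))^{m-1}dx$. Hence $b_K(p)/p^m$ is nonincreasing in $p$.

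A group of Bs can err only if no member is certain, so $\mathrm{err}_K(B)=w^Kb_K(q/w)$. A group of As is a group of binary noise classifiers in which some responses are discarded at random, so $\mathrm{err}_K(A)>b_K(\kappa q)$. For $K\ge2$, this gives

$$\frac{\mathrm{err}_K(B)}{\mathrm{err}_K(A)}<\frac{w^K}{(w\kappa)^{m}}=\frac{w^{\lfloor K/2\rfloor}}{\kappa^{\lceil K/2\rceil}}\le\Big(\frac{w}{\kappa^2}\Big)^{\lfloor K/2\rfloor}.\tag{1}$$

As $q\to0$, we have $H_2(xq)/H_2(q)\to x$ for fixed $x>0$, and $q/H_2(q)\to0$. Thus $\mathrm{RMI}(A)\to1-\kappa$ and $\mathrm{RMI}(B)\to0$. Choose $\kappa=\varepsilon/2$ and $w=\varepsilon\kappa^2$. ∎

One might hope to avoid such reversals by working at lower accuracies, by replacing entropy with another score, or by combining several scores. We next show that all three fail unless the result is a function of $Z$.

## CONSISTENT MEASURES OF TYPE 2 PERFORMANCE

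### Binary Labels

**Theorem 3.** *(Consistent averaging measures)* Under Assumptions 1–4, let $a\in(1/2,1)$, and let $M$ be an averaging measure that is $\mathcal K$-consistent at accuracy $a$.

1. For interior classifiers, $Z(\mu)<Z(\mu')$ implies $M(\mu)\ge M(\mu')$.
2. If $\mathcal K$ is finite, or if $z$ is not a linear combination of $1,c,g_1,\dots,g_n$, then $M$ is constant on the interior classifiers.

Moreover, among averaging measures with continuous $F$, the $\mathcal K$-consistent ones are exactly

- the constants, if $\mathcal K$ is finite;
- the nonincreasing functions of $Z$, if $\mathcal K$ is infinite.

See Supplements B and C for the proof, which has three steps.

First, we reproduce given averages with a classifier whose log odds lie almost entirely on a regular grid. In a group of grid classifiers, the error caused by one further member is an affine function of that member's confidence between neighboring grid points.

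Second, we change the confidence distribution within the grid cells. Such changes have no first-order effect in grid groups of any size. Yet they can move the averages in any feasible direction.

Third, a small share of normal noise trials with high sensitivity breaks the tie. These trials react almost only to the change in $Z$, and they do so uniformly in the group size.

**Corollary 4.** *(Established measures)* Under Assumptions 1–4, fix any $a\in(1/2,1)$. Each measure below strictly prefers some classifier with accuracy $a$ to another with accuracy $a$ whose groups are more accurate for all $K\ge2$:

1. RMI and every other strictly increasing function of the transmitted information;
2. the negative Brier score, $-E[C(1-C)]$;
3. every function of the population table of labels and responses, with fixed confidence bins $[1/2,c_1),\dots,[c_r,1]$ and $c_r<1$, unless it is constant on the interior classifiers.

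*Proof.* The scores are $H_2(c)$ in the first case and $c(1-c)$ in the second. In the third, they are $c$ and $1-c$ multiplied by the bin indicators. Near $c=1$, every linear combination of these scores with $1$ and $c$ differs from its value at 1 by $o(\sqrt{1-c})$. So none equals $z$. Apply part 2 of Theorem 3 with $\mathcal K=\{2,3,\dots\}$. ∎

The first case includes the three measures of Dayan (2023). The third applies to meta-$d'$ and the $M$-ratio when they are computed from fixed bins.

### Finite Number of Labels

For $L\ge2$ labels, a response is a vector $C=(C_1,\dots,C_L)$ of confidence ratings.

**Assumption 5 (Calibrated, Label-Symmetric Confidence Vectors).** The $L$ labels are equally probable, $C_y=P(Y=y\mid C)$, and the distribution $\mu$ of $C$ is invariant under permutations of the labels. The classifier predicts a label with maximal $C_y$.

The accuracy is now $\int\max_yc_y\,d\mu$. The Bhattacharyya coefficient between any two labels is $Z(\mu)=\int z\,d\mu$, where

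$$z(c)=\frac1{L-1}\sum_{y\ne y'}\sqrt{c_yc_{y'}}$$

and the sum runs over ordered pairs. For $L=2$, this agrees with the earlier definition. Consistency is defined as before. Averaging a score over label permutations does not change its mean, so it suffices to consider symmetric scores.

**Theorem 5.** *(Consistent single averages)* Under Assumptions 4 and 5, let $a\in(1/L,1)$, and let $g$ be a bounded, measurable, symmetric function of the confidence vector. The measure $\int g\,d\mu$ is $\mathcal K$-consistent at accuracy $a$ if and only if

$$g(c)=\alpha+\beta\max_yc_y-\gamma\,z(c)$$

for constants $\alpha,\beta,\gamma$, with $\gamma\ge0$ if $\mathcal K$ is infinite and $\gamma=0$ if $\mathcal K$ is finite.

See Supplement D for the proof. No continuity of $g$ is needed here.

### The Relative Bhattacharyya Index

For two labels, we can normalize $Z$ between the same two classifiers that define the range of RMI.

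**Corollary 6.** *(Unique normalized measure)* Under Assumptions 1–4, let $a\in(1/2,1)$, and let $\mathcal K$ be infinite. Consider measures $\int g\,d\mu$ with bounded measurable $g$ that equal 0 for binary noise and 1 for uniform noise. Exactly one of them is $\mathcal K$-consistent at accuracy $a$, namely the *relative Bhattacharyya index*

$$\mathrm{RBI}(\mu)=\frac{z(a)-Z(\mu)}{z(a)-2(1-a)}.$$

*Proof.* By Theorem 5 with $L=2$, the consistent measures are the nonincreasing affine functions of $Z$. Binary noise has $Z=z(a)$, and uniform noise has $Z=2(1-a)$. These two values fix the affine function. ∎

Since $z$ is concave, RBI lies between 0 and 1. Its formula is that of RMI with $H_2(c)$ replaced by $2\sqrt{c(1-c)}$. In Table 1, RBI is 0.28 for A and 0.56 for B.

## DISCUSSION

RMI correctly identifies the best and the worst group members, and our results leave that theorem of Meyen et al. (2025) untouched. They show that the agreement does not extend to intermediate values, not even in the weak sense of siding with at least one group size. They also show that adding further trial averages helps only if the measure ends up depending on the Bhattacharyya coefficient alone.

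### Measures Based on Pairs of Trials

The restriction to averages over single trials is necessary. Let $A_2$ be the area under the Type 2 ROC curve, with ties counted as one half. For independent confidences $C,C'$ of the same binary classifier,

$$A_2-\frac12=\frac{E[C(1-C')\,\mathrm{sign}(C-C')]}{2a(1-a)}=\frac{E|C-C'|}{4a(1-a)}.$$

An optimal pair follows its more confident member, so its accuracy is

$$E\max(C,C')=a+a(1-a)(2A_2-1).$$

This elementary relative of the area theorem (Green & Swets, 1988) shows that $A_2$ is consistent whenever $2\in\mathcal K$. Thus, at a fixed accuracy, $A_2$ ranks pairs exactly, and RBI ranks all sufficiently large groups whenever its values differ. By Theorem 3, no nonconstant, continuous averaging measure can be guaranteed to agree with even one size from a given finite list.

### Limiting Assumptions

Label symmetry cannot simply be dropped. Put $\epsilon=2(1-a)$, and consider a classifier that always answers $+1$ when $Y=+1$ and answers $+1$ with probability $\epsilon$ when $Y=-1$. It has accuracy $a$, group errors $\epsilon^K/2$, and $Z=\sqrt\epsilon$. Compare it with uniform noise mixed with a little binary noise of the same accuracy. This mixture has $Z$ close to $\epsilon$, so RBI prefers it. But its function $\varphi$ is positive and nonconstant with $E\varphi(T)=\epsilon$. By Jensen's inequality, its group errors exceed $\epsilon^K/2$ for all $K\ge2$.

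Our theorems concern exact population quantities. The reversals built for Theorem 3 may be numerically small, and Theorem 2 guarantees large ones only at high accuracy. We have not studied the estimation of RBI from finitely many trials. For $L\ge3$, we have treated single averages only, and nonlinear functions of several averages remain open.

### Conclusion

Agreement with group accuracy gives an operational criterion for choosing among measures of Type 2 performance. For calibrated, label-symmetric classifiers and the trial-averaged measures considered here, it leaves only the Bhattacharyya coefficient. For two labels, normalizing this coefficient between binary and uniform noise gives a measure with the endpoints of RMI that never contradicts all group sizes at once.

## SUPPLEMENT

### A. Proof of Proposition 1

For $p,p'>0$,

$$\min(p,p')=\sqrt{pp'}\,e^{-|\ln(p/p')|/2}=E\big[\sqrt{pp'}\,(p/p')^{iT}\big].$$

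We interpret the last expression as 0 when $pp'=0$. Apply this to the densities $p_+,p_-$ of the joint responses under the two labels. The group error is $\frac12\int\min(p_+,p_-)$, and by conditional independence the integral inside the expectation factors over the members.

Relative to its marginal response distribution, one member's two densities have geometric mean $z(C)$ and log ratio $\hat Y\ell(C)$. Since $\hat Y$ is a fair sign independent of $C$, each factor equals $\varphi_\mu(T)$. This proves the formula.

The function $\varphi_\mu$ is continuous, $\sup|\varphi_\mu|=Z(\mu)$, and $\tau>0$. Hence $(E\varphi_\mu(T)^K)^{1/K}\to Z(\mu)$ along even $K$. The odd sizes follow because $\mathrm{err}_K$ is nonincreasing in $K$. ∎

For normal noise, the same calculation gives

$$\varphi_{N_d}(t)=e^{-d^2/8}\psi_d(t),\qquad\text{where }\psi_d(t)=e^{-d^2t^2/2}.$$

### B. Three Lemmas

For $\theta>0$, the *$\theta$-grid* consists of $c=1$ and the confidences with $\ell(c)\in\{0,\theta,2\theta,\dots\}$. A *cell* is a closed interval between consecutive grid points below 1.

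A finitely supported signed measure $\delta$ on $[1/2,1)$ is *$\theta$-neutral* if $\int f\,d\delta=0$ for every $f$ that is affine on each cell. In particular, $\int1\,d\delta=\int c\,d\delta=0$.

**Lemma 7.** *(Neutral changes have no first-order effect)* For every finite signed measure $\delta$ and integer $j\ge0$,

$$E[\varphi_\delta(T)\cos(j\theta T)]=\int f_j\,d\delta,\qquad f_j(c)=\min\{ce^{-j\theta/2},(1-c)e^{j\theta/2}\}+(1-c)e^{-j\theta/2}.$$

If $\delta$ is $\theta$-neutral and $\rho$ is a finitely supported measure on the $\theta$-grid, then $E[\varphi_\delta(T)\varphi_\rho(T)^m]=0$ for all integers $m\ge0$.

*Proof.* We have

$$E[\cos(\ell T)\cos(j\theta T)]=\tfrac12\big(e^{-|\ell-j\theta|/2}+e^{-(\ell+j\theta)/2}\big).$$

Multiplying by $z(c)$ and using $ze^{\ell/2}=2c$ and $ze^{-\ell/2}=2(1-c)$ gives $f_j$. Each $f_j$ is affine on each cell, and $\varphi_\rho^m$ is a finite linear combination of the functions $\cos(j\theta t)$. ∎

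Write $g=(g_1,\dots,g_n)$. Let $V\subset\mathbb R^{n+1}$ be the linear space of vectors $\big(\int g\,d\delta,\,Z(\delta)\big)$, where $\delta$ ranges over the finitely supported signed measures on $[1/2,1]$ with $\int1\,d\delta=\int c\,d\delta=0$. Let $V_\theta\subseteq V$ be the subspace obtained from $\theta$-neutral $\delta$.

**Lemma 8.** *(Neutral changes reach every direction)* There are arbitrarily small $\theta>0$ with $V_\theta=V$.

*Proof.* Suppose $V_\theta\ne V$. Some linear functional then vanishes on $V_\theta$ but not on $V$. It defines a linear combination $f$ of $g_1,\dots,g_n,z$ that integrates to zero against every neutral measure but is not affine on $[1/2,1]$.

A point mass in a cell, minus the distribution on the cell's endpoints with the same mean, is neutral. So $f$ is affine on every cell. It is also continuous at 1 and not globally affine. It therefore has a kink at a point with $\ell(c)=j\theta$ for some $j\ge1$.

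Suppose this happened for $n+2$ values of $\theta$ with pairwise irrational ratios. Each of the resulting functions would have a kink at a point near which all the others are affine. They would be linearly independent, although they lie in a space of dimension at most $n+1$. This is impossible, and such sets of $n+2$ values can be chosen arbitrarily close to 0. ∎

The next lemma supplies the uniformity in the group size. Inequality (2) in its proof is a form of Wiener's estimate for positive definite functions (see Shapiro, 1975).

**Lemma 9.** *(Wide normal noise detects the value at zero)* Let $D$ be a bounded continuous real function with $D(0)>0$, and let $\Lambda>0$. There are $d\ge\Lambda$ and $\eta>0$ such that

$$E\big[D(T)\,\psi_d(T)\,f(T)^m\big]\ \ge\ \eta\,E|f(T)|^m$$

for all integers $m\ge0$ and all finite nonnegative combinations $f$ of $\psi_d$ and functions $\cos(xt)$ with $0\le x\le\Lambda$.

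*Proof.* Choose $0<t_0\le\min(1/2,1/\Lambda)$ such that $D\ge D(0)/2$ on $[-t_0,t_0]$, and let $d\ge1/t_0$. Then $f\ge0$ on $[-t_0,t_0]$. On $[-1/d,1/d]$, we have $\psi_d\ge1/2$, $f\ge f(0)/2$, and $\tau\ge1/\pi$.

Put $J_m=\int_{-1/d}^{1/d}f(t)^m\,dt$. We claim that

$$E|f(T)|^m\le4d\,J_m.\tag{2}$$

Let $m$ be even. Then $f^m$ is nonnegative and is the Fourier transform of a finite nonnegative measure. The triangle $\Delta(t)=\max(1-d|t|,0)$ has a nonnegative Fourier transform. Therefore, for every $s$,

$$\int f(t)^m\Delta(t-s)\,dt\le\int f(t)^m\Delta(t)\,dt\le J_m.$$

The translates $\Delta(t-j/d)$, $j\in\mathbb Z$, sum to 1. Since $d\ge2$,

$$Ef(T)^m\le J_m\sum_{j\in\mathbb Z}\ \max_{|t-j/d|\le1/d}\tau(t)\le J_m\big(3\tau(0)+d\big)\le2d\,J_m.$$

For odd $m$, use $|f|^m\le f(0)f^{m-1}$ and $f(0)J_{m-1}\le2J_m$. This proves (2).

Now split the expectation in the lemma into three regions. The region $|T|\le1/d$ contributes at least $D(0)J_m/(4\pi)$. The region $1/d<|T|\le t_0$ contributes a nonnegative amount. On the remaining region, $\psi_d\le e^{-d^2t_0^2/2}$. By (2), the inequality holds with

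$$\eta=\frac{D(0)}{16\pi d}-e^{-d^2t_0^2/2}\sup|D|,$$

which is positive for large $d$. ∎

### C. Proof of Theorem 3

Call $v\in\mathbb R^n$ *admissible* if $(v,\zeta)\in V$ for some $\zeta<0$. If $\mathcal K$ is finite, allow any real $\zeta$. We first prove the following.

**Local claim.** Let $v$ be admissible, and let $x_0$ lie in the relative interior of $X$. For all $x\in X$ near $x_0$ and all sufficiently small $\sigma>0$, uniformly in $x$, there are classifiers $\mu',\mu$ with accuracy $a$ and averages $x$ and $x+\sigma v$, respectively, such that $\mathrm{err}_K(\mu)<\mathrm{err}_K(\mu')$ for all $K\in\mathcal K$.

**Step 1: Reproducing the averages on a grid.** Let $G(c)=(c,g(c))$, and let $Q$ be the convex hull of $G([1/2,1])$. The mean of a bounded random vector lies in the convex hull of its range. So $Q$ is the set of all vectors $\int G\,d\mu$, and each is attained by a finitely supported $\mu$. Because $1/2<a<1$, the point $(a,x_0)$ lies in the relative interior of $Q$ (Rockafellar, 1970, Corollary 6.5.1 and Theorem 6.6).

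Surround this point by a small simplex in $Q$, and write each vertex as a finite convex combination of values of $G$. This gives a finite set $S_0\subset[1/2,1]$ such that the convex hull of $G(S_0)$ contains a ball of some radius $3R>0$ around $(a,x_0)$. All balls are taken within the affine hull of $Q$.

Round each point of $S_0$ up to the $\theta$-grid, obtaining a finite set $S$. By right-continuity, this moves the values of $G$ by at most $R$ when $\theta$ is small. Comparing support functions shows that the convex hull of $G(S)$ contains the ball of radius $2R$. By Lemma 8, we may fix such a $\theta$ with $V_\theta=V$.

Since $G$ is bounded, there is a $w\in(0,1/2)$ with the following property. For every $x\in X$ with $|x-x_0|<R$, all classifiers $B$ and $\nu'$, and every $0<\lambda\le w$, the point

$$\frac{(a,x)-w\int G\,dB-\lambda\int G\,d\nu'}{1-w-\lambda}$$

lies in the ball of radius $2R$. Hence there is a nonnegative measure $\rho$ on $S$ such that

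$$\mu'=\rho+wB+\lambda\nu'$$

is a classifier with accuracy $a$ and averages $x$.

In the next two steps, we choose a nonzero, finitely supported $\delta$ with $\int1\,d\delta=\int c\,d\delta=0$ and $\int g\,d\delta=v$. We write it as $\delta=k(\nu-\nu')$, with $k>0$ and finitely supported classifiers $\nu,\nu'$, and put

$$\mu=\rho+wB+\lambda\nu.$$

This classifier has accuracy $a$ and averages $x+(\lambda/k)v$. It remains to choose $\delta$ and $B$ so that $\mu$ forms better groups for all small $\lambda$, uniformly in $\rho$.

**Step 2: All group sizes at once.** Suppose $(v,\zeta)\in V$ with $\zeta<0$. Choose a $\theta$-neutral $\delta$ with $\int g\,d\delta=v$ and $Z(\delta)=\zeta$. Then $D=\varphi_{\nu'}-\varphi_\nu$ satisfies $D(0)>0$ and $|D|\le2$.

Let $\Lambda>0$ bound all finite log odds in $S$ and in the supports of $\nu$ and $\nu'$. Take $d$ and $\eta$ from Lemma 9, and set $B=N_d$. Write

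$$u=\varphi_\rho,\qquad h=we^{-d^2/8},\qquad y_s=h\psi_d+\lambda\big((1-s)\varphi_\nu+s\varphi_{\nu'}\big).$$

From here on, functions inside expectations are evaluated at $T$. Proposition 1 and Lemma 7 give, for $K\ge2$,

$$\begin{aligned}
\mathrm{err}_K(\mu')-\mathrm{err}_K(\mu)
&=\frac{K\lambda}{2}\int_0^1E\big[D\,(u+y_s)^{K-1}\big]\,ds\\
&=\frac{K\lambda}{2}\int_0^1E\big[D\,\big((u+y_s)^{K-1}-u^{K-1}\big)\big]\,ds\\
&=\binom K2\lambda\int_0^1\!\!\int_0^1E\big[D\,y_s\,(u+ry_s)^{K-2}\big]\,dr\,ds.
\end{aligned}$$

The function $f=u+ry_s$ has the form required in Lemma 9, and $|y_s-h\psi_d|\le\lambda$. Therefore,

$$E\big[D\,y_s\,f^{K-2}\big]\ge(h\eta-2\lambda)\,E|f|^{K-2}.$$

For $r>0$, we have $f(0)>0$, so $E|f|^{K-2}>0$. Thus the error difference is positive for every $K\ge2$ as soon as $\lambda<h\eta/2$. This threshold depends on neither $K$ nor $\rho$.

**Step 3: Finitely many group sizes.** Now let $\mathcal K$ be finite and $(v,\zeta)\in V$ arbitrary. Let $\delta_0$ be uniform noise minus binary noise, both with accuracy $a$. Each $f_j$ in Lemma 7 is concave, and it is not affine when $j\ge1$. Hence $\int f_j\,d\delta_0\le0$, with strict inequality for $j\ge1$.

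Choose a $\theta$-neutral $\delta_1$ with $\int g\,d\delta_1=v-\int g\,d\delta_0$, and put $\delta=\delta_0+\delta_1$. Let $B$ be the point mass at the confidence $c_\theta$ with log odds $\theta$, and put $u=\varphi_{\rho+wB}$.

The function $u^{K-1}$ is a nonnegative combination of the $\cos(j\theta t)$. Its coefficient at $j=K-1$ is at least $(wz(c_\theta)/2)^{K-1}$. By Lemma 7,

$$E[\varphi_\delta u^{K-1}]=E[\varphi_{\delta_0}u^{K-1}]\le\Big(\frac{wz(c_\theta)}2\Big)^{K-1}\int f_{K-1}\,d\delta_0<0.$$

In particular, $\delta\ne0$. Since $|u|+\lambda\le1$, Taylor's formula gives

$$\mathrm{err}_K(\mu)-\mathrm{err}_K(\mu')\le\frac{K\lambda}{2k}E[\varphi_\delta u^{K-1}]+K^2\lambda^2.$$

For small $\lambda$, this is negative for all $K$ in the finite set $\mathcal K$, uniformly in $\rho$. The local claim is proved.

**Step 4: From local to global.** Let $x$ and $x+v$ lie in the relative interior of $X$, with $v$ admissible. The segment between them is compact and lies in the relative interior. The local claim therefore holds with a common step size along the segment. Consistency at each step gives $F(x+v)\ge F(x)$.

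Any two classifiers with accuracy $a$ satisfy

$$\Big(\int g\,d(\mu-\mu'),\ Z(\mu)-Z(\mu')\Big)\in V,$$

because both can be replaced by finitely supported distributions with the same means of $c$, $g$, and $z$. If $Z(\mu)<Z(\mu')$, the difference of their averages is thus admissible. This proves part 1.

If $\mathcal K$ is finite, every such difference is admissible. The same holds if $z$ is not a linear combination of $1,c,g_1,\dots,g_n$, because then $(0,-1)\in V$. In both cases, $F(x)\ge F(x')$ for all relative interior points $x,x'$. This proves part 2.

**Step 5: Continuous $F$.** The relative interior is dense in $X$. So in the cases of part 2, $F$ is constant on all of $X$.

Otherwise, $\mathcal K$ is infinite and $Z$ is a nonconstant affine function $\tilde Z(x)$ of the averages. Choose relative interior points $x_1,x_2$ with $\tilde Z(x_1)<\tilde Z(x_2)$. Let $x,x'\in X$ satisfy $\tilde Z(x)\le\tilde Z(x')$. For $0<s\le1$, part 1 gives

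$$F\big((1-s)x+sx_1\big)\ge F\big((1-s)x'+sx_2\big).$$

Letting $s\to0$ yields $F(x)\ge F(x')$. Thus $M$ is a nonincreasing function of $Z$.

Conversely, constants are always consistent. If $\mathcal K$ is infinite and $\mathrm{err}_K(\mu)<\mathrm{err}_K(\mu')$ for all $K\in\mathcal K$, Proposition 1 gives $Z(\mu)\le Z(\mu')$. So every nonincreasing function of $Z$ is consistent. ∎

### D. Proof of Theorem 5

**Step 1: Reduction to pairs of labels.** Define

$$\varphi_\mu(t)=L\int\sqrt{c_1c_2}\,\cos\big(t\ln(c_1/c_2)\big)\,d\mu(c),$$

with integrand 0 when $c_1c_2=0$. Then $\varphi_\mu(0)=Z(\mu)$.

Consider a group with possibly different members $\mu_1,\dots,\mu_K$, and let $p_y$ be the density of its joint responses under label $y$. By label symmetry and the calculation in Supplement A,

$$\int\min(p_y,p_{y'})=E\prod_k\varphi_{\mu_k}\qquad\text{for all }y\ne y'.$$

Order the densities pointwise as $p_{(1)}\ge\dots\ge p_{(L)}$. The group error is $L^{-1}\int\sum_{j\ge2}p_{(j)}$, whereas $\sum_{y<y'}\min(p_y,p_{y'})=\sum_{j\ge2}(j-1)p_{(j)}$. Consequently,

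$$\frac12E\prod_k\varphi_{\mu_k}\ \le\ \text{group error}\ \le\ \frac{L-1}{2}E\prod_k\varphi_{\mu_k}.\tag{3}$$

The right inequality is an equality if some member always excludes all but two labels.

As in Supplement A, (3) implies $\mathrm{err}_K(\mu)^{1/K}\to Z(\mu)$. The measures listed in the theorem are therefore consistent. It remains to prove that there are no others.

For a binary classifier $\xi$, define its *lift* $\xi^\uparrow$ as follows. It reveals the unordered pair consisting of the true label and one uniformly chosen other label. It then discriminates within that pair as $\xi$ does. The lift is label-symmetric, excludes all but two labels, and satisfies $\varphi_{\xi^\uparrow}=\varphi_\xi/(L-1)$.

**Step 2: Any advantage in $Z$ can be extended to all group sizes.** Let $\nu,\nu'$ be finitely supported, label-symmetric classifiers with equal accuracy and $Z(\nu)<Z(\nu')$. Put $D=\varphi_{\nu'}-\varphi_\nu$. Take $d$ and $\eta$ from Lemma 9, with $\Lambda$ bounding the frequencies in $\varphi_\nu$ and $\varphi_{\nu'}$. Define

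$$\mu=\rho+wN_d^\uparrow+\lambda\nu,\qquad\mu'=\rho+wN_d^\uparrow+\lambda\nu'.$$

Here $\rho$ puts mass $b$ on the uniform confidence vector and its remaining mass equally on the $L$ certain responses. Since $1/L<a<1$, we can fix a small $w>0$ such that, for each $0<\lambda\le w$, some such $\rho$ gives $\mu$ and $\mu'$ total mass 1 and accuracy $a$.

The group error is multilinear in the members' distributions, and we use this to extend $\mathrm{err}_K$ to measures of mass below 1. One certain member makes the error zero, and guessing members contribute nothing. Thus

$$\mathrm{err}_K(\rho+\lambda\nu)=\sum_{i=0}^K\binom Ki b^{K-i}\lambda^i\,\mathrm{err}_i(\nu),\qquad\mathrm{err}_0=1-\frac1L.\tag{4}$$

The terms with $i\le1$ agree for $\nu$ and $\nu'$. Using $\binom Ki\le\binom K2\binom{K-2}{i-2}$, we obtain

$$\big|\mathrm{err}_K(\rho+\lambda\nu')-\mathrm{err}_K(\rho+\lambda\nu)\big|\le\binom K2\lambda^2(b+\lambda)^{K-2}.\tag{5}$$

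All other terms of $\mathrm{err}_K(\mu)$ contain a member $N_d^\uparrow$, so the equality case of (3) applies to them. With $h=we^{-d^2/8}/(L-1)$, they sum to

$$\frac{L-1}{2}E\big[(b+h\psi_d+\lambda\varphi_\nu)^K-(b+\lambda\varphi_\nu)^K\big].$$

The corresponding sum for $\nu'$ minus this sum equals

$$(L-1)\binom K2\lambda h\int_0^1\!\!\int_0^1E\big[D\,\psi_d\,f_{r,s}^{K-2}\big]\,dr\,ds,\tag{6}$$

where $f_{r,s}=b+rh\psi_d+\lambda\big((1-s)\varphi_\nu+s\varphi_{\nu'}\big)$. By Lemma 9, each integrand is at least $\eta E|f_{r,s}|^{K-2}$.

Let $\lambda\le h/4$. For $r\ge1/2$ and $|t|\le1/d$, we have $f_{r,s}(t)\ge b+h/4\ge b+\lambda$. Hence (6) is at least

$$\binom K2\lambda\,\frac{h\eta}{2}\,P(|T|\le1/d)\,(b+\lambda)^{K-2}.$$

For small $\lambda$, this exceeds the bound (5) for all $K\ge2$ simultaneously. Thus $\mu$ forms strictly better groups than $\mu'$ at every size. Consistency forces $\int g\,d\mu\ge\int g\,d\mu'$, that is, $\int g\,d\nu\ge\int g\,d\nu'$.

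**Step 3: Identifying the score.** Consider the linear space of finitely supported, symmetric signed measures $\delta$ with $\int1\,d\delta=\int\max_yc_y\,d\delta=0$. By Step 2, $Z(\delta)<0$ implies $\int g\,d\delta\ge0$ on this space.

The space contains a $\delta_0$ with $Z(\delta_0)<0$. For example, take the mixture of guesses and certain responses with accuracy $3/4$, and subtract the classifier whose confidence vector is always a permutation of $(3/4,\frac1{4(L-1)},\dots,\frac1{4(L-1)})$. The second is obtained from the first by averaging, so the concavity of $z$, which is strict here, gives $Z(\delta_0)<0$.

If $Z(\delta)=0$, apply the implication to $\pm\delta+s\delta_0$ and let $s\downarrow0$. This gives $\int g\,d\delta=0$. So $g$ is annihilated by every finitely supported symmetric measure that annihilates $1$, $\max_yc_y$, and $z$. All four functions are symmetric, so $g=\alpha+\beta\max_yc_y-\gamma z$. Testing with $\delta_0$ gives $\gamma\ge0$.

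**Step 4: Finite $\mathcal K$.** Apply Theorem 3 to the nonconstant measure $-Z$ and the sizes $\{2,\dots,\max\mathcal K\}$. It gives binary classifiers $\xi,\xi'$ with equal accuracy such that $Z(\xi)>Z(\xi')$ and $\mathrm{err}_i(\xi)<\mathrm{err}_i(\xi')$ for all these sizes.

Lifting divides $Z$ by $L-1$. By the equality case of (3), it divides $\mathrm{err}_i$ by $(L-1)^{i-1}$. Both comparisons are therefore preserved.

Mix each lift, with a small weight $\lambda$, into the same measure $\rho$ of guesses and certain responses, chosen to give accuracy $a$. Equation (4) holds for the lifts as well. It shows that the first mixture forms strictly better groups for all $K\in\mathcal K$, although it has the larger $Z$. Hence $\gamma>0$ is impossible. ∎
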